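# A SHORT PROOF OF R-LINEAR CONVERGENCE FOR THE ADAPTIVE AND COMPOSITE BARZILAI–BORWEIN STEP SIZE

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Wan proved that the gradient method with their adaptive and composite Barzilai–Borwein (BB) step size converges globally and R-linearly on strictly convex quadratic functions. We give a short proof of both statements at once. The gradients are measured in a norm weighted by a large negative power of the Hessian. The inequalities of Jensen and Bernoulli then show that a weighted sum of two consecutive gradient norms contracts. No induction over the eigenvalues, argument by contradiction or compactness is needed. The proof allows any positive initial step and any later step sizes between the two classical BB step sizes. For the same problems and step sizes, a second use of the argument bounds the R-linear convergence factor by $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of the Hessian. The composite step size attains this bound for suitable initial data.

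2020 *Mathematics subject classification*: primary 90C20; secondary 65K05, 90C25.

*Keywords and phrases*: gradient method, Barzilai–Borwein step size, R-linear convergence, weighted norm.

## 1. Introduction

Gradient methods are widely used in large-scale optimization because their iterations require little work and storage. Their efficiency depends on the step size, and the standard model for analysing a step size is

$$\min f(x)=\tfrac12x^TAx-b^Tx,\quad x\in R^n, \tag{1.1}$$

where $A$ is symmetric and positive definite. We denote its eigenvalues by $0<\lambda_1\le\cdots\le\lambda_n$, its condition number by $\kappa=\lambda_n/\lambda_1$ and the minimizer by $x_*=A^{-1}b$. With $g_k=\nabla f(x_k)$, the iteration is

$$x_{k+1}=x_k-\alpha_kg_k.$$

Barzilai and Borwein [2] introduced the step sizes

$$\alpha_k^{\rm BB1}=\frac{s_{k-1}^Ts_{k-1}}{s_{k-1}^Ty_{k-1}},\qquad \alpha_k^{\rm BB2}=\frac{s_{k-1}^Ty_{k-1}}{y_{k-1}^Ty_{k-1}}, \tag{1.2}$$

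where $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$. Zhou et al. [14] switch adaptively between the two, while Li and Wan [8] take a mean whose weights change at each iteration. The main result of [8, Theorems 3.6 and 3.7] is that the resulting method converges globally and R-linearly on (1.1). The difficulty is that neither $f(x_k)$ nor $\|g_k\|$ need decrease.

The usual way around this difficulty is due to Raydan [10], who proved global convergence of the BB method by induction over the eigencomponents. Dai and Liao [6] refined the induction to obtain R-linear convergence, and Dai [4] extended it to all step sizes with his Property A. Li and Wan follow Raydan for global convergence and appeal to Property A for the rate. Dai et al. [5] also treat convex combinations of the BB step sizes through Property A. Azmi and Kunisch [1] proved R-linear convergence in Hilbert spaces by spectral analysis.

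The simplest earlier proof known to us is that of Li and Sun [7], who obtained the factor $1-1/\kappa$ for $\alpha_k^{\rm BB1}$. They distinguish a shrinking mode and a fluctuation mode for each eigencomponent. They then use induction on the eigenvalue index, with a minimal counterexample at each stage and recursively defined constants. Li and Huang [9] obtained componentwise bounds with this factor for a wider class of step sizes.

Recently, Yang and Yuan [11] used ergodic theory to establish the sharp factor $(\kappa-1)/(\kappa+1)$ for each fixed BB rule. They also gave two further proofs of R-linear convergence. One combines a Lyapunov function for the two extreme eigencomponents with compactness and induction over the faces of a simplex [12]. The other deduces the rate from Raydan's theorem by compactness [13].

Our proof treats all eigencomponents together. We show that, for suitable $p$ and $\delta$, the single quantity

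$$\|A^{-p}g_k\|+\delta\|A^{-p}g_{k-1}\|$$

decreases by a fixed factor at every step from $k=2$ onwards. The underlying observation is Raydan's: a long step can occur only when the previous gradient has a substantial component at small eigenvalues. Obtaining a contraction from a steeply weighted norm is also an old device, familiar from Bielecki's treatment of differential equations [3]. Our contribution is to combine the two, so that one application of Jensen's inequality replaces the induction. We have not found this argument in the literature.

Section 2 recalls the step sizes and the algorithm. Section 3 proves the theorem of Li and Wan, and Section 4 sharpens the rate. Section 5 concludes the paper.

## 2. Composite BB step sizes and algorithm

The step size of Li and Wan [8] is

$$\alpha_k^{\rm CBB}=\mu_k\alpha_k^{\rm BB1}+(1-\mu_k)\alpha_k^{\rm BB2},\qquad \mu_k=\frac{R_2}{R_1+R_2}, \tag{2.1}$$

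where

$$\begin{aligned}
R_1&=\|\alpha_k^{\rm BB1}y_{k-1}-s_{k-1}\|^2-\|\alpha_k^{\rm BB2}y_{k-1}-s_{k-1}\|^2,\\
R_2&=\|(\alpha_k^{\rm BB2})^{-1}s_{k-1}-y_{k-1}\|^2-\|(\alpha_k^{\rm BB1})^{-1}s_{k-1}-y_{k-1}\|^2.
\end{aligned}$$

All norms are Euclidean. In each line, the subtracted term is the minimum of that squared residual over all step sizes. Hence $R_1,R_2\ge0$ and $\mu_k\in[0,1]$. We have $R_1+R_2=0$ only when the two BB step sizes coincide, and then $\alpha_k^{\rm CBB}$ is understood to be their common value.

Given a threshold $\tau\in(0,1)$, the variant $\alpha_k^{\rm CABB}$ of [8] equals $\alpha_k^{\rm BB2}$ if $\alpha_k^{\rm BB2}/\alpha_k^{\rm BB1}<\tau$, and $\alpha_k^{\rm CBB}$ otherwise. The step size $\alpha_k^{\rm ABB}$ of [14] is defined in the same way, with $\alpha_k^{\rm BB1}$ in place of $\alpha_k^{\rm CBB}$. Each of these rules satisfies

$$\alpha_k=\mu_k\alpha_k^{\rm BB1}+(1-\mu_k)\alpha_k^{\rm BB2}\quad\text{for some }\mu_k\in[0,1], \tag{2.2}$$

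which is the unified form [8, (3.16)]. Our upper bounds do not depend on how $\mu_k$ is chosen.

**Algorithm 1** Gradient method with a composite BB step size

- *Step 0.* Take any $x_0\in R^n$ and $\alpha_0>0$, and put $k=0$.
- *Step 1.* Stop if $g_k=0$.
- *Step 2.* If $k\ge1$, choose $\alpha_k$ as in (2.2).
- *Step 3.* Put $x_{k+1}=x_k-\alpha_kg_k$, increase $k$ by one and return to Step 1.

For model (1.1), we have $g_k=A(x_k-x_*)$ and therefore

$$g_{k+1}=(I-\alpha_kA)g_k. \tag{2.3}$$

Since $s_{k-1}=-\alpha_{k-1}g_{k-1}$ and $y_{k-1}=As_{k-1}$, the step sizes (1.2) become

$$\alpha_k^{\rm BB1}=\frac{g_{k-1}^Tg_{k-1}}{g_{k-1}^TAg_{k-1}},\qquad \alpha_k^{\rm BB2}=\frac{g_{k-1}^TAg_{k-1}}{g_{k-1}^TA^2g_{k-1}}. \tag{2.4}$$

**Proposition 2.1.** *When Algorithm 1 is applied to* (1.1), *every step with $k\ge1$ satisfies*

$$\lambda_n^{-1}\le\alpha_k^{\rm BB2}\le\alpha_k\le\alpha_k^{\rm BB1}\le\lambda_1^{-1},\qquad \|I-\alpha_kA\|\le\kappa-1. \tag{2.5}$$

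*Proof.* The reciprocals of the step sizes (2.4) are Rayleigh quotients of $A$, at $g_{k-1}$ and $A^{1/2}g_{k-1}$ respectively, so they lie in $[\lambda_1,\lambda_n]$. The Cauchy–Schwarz inequality gives $\alpha_k^{\rm BB2}\le\alpha_k^{\rm BB1}$, and $\alpha_k$ lies between them by (2.2). The eigenvalues of $I-\alpha_kA$ therefore lie in $[1-\kappa,\,1-1/\kappa]$, and $1-1/\kappa\le\kappa-1$. □

## 3. Convergence analysis

In the two lemmas of this paper, Algorithm 1 is applied to (1.1) and does not stop. We write $z^{(i)}$ for the coordinates of a vector $z$ in an orthonormal eigenbasis of $A$.

**Lemma 3.1.** *Let $0<\delta<1$ and $p=\kappa/\delta^2$, and define*

$$u_k=\|A^{-p}g_k\|,\qquad U_k=u_k+\delta u_{k-1}.$$

*Then $U_{k+1}\le(1-\alpha_k\lambda_1+\delta)\,U_k$ for all $k\ge2$.*

*Proof.* The weights $w_i=(g_{k-1}^{(i)})^2/\|g_{k-1}\|^2$ sum to one, and $\alpha_k\le\alpha_k^{\rm BB1}=(\sum_iw_i\lambda_i)^{-1}$. Jensen's inequality for the convex function $t^{-2p}$ gives $\alpha_k^{2p}\le\sum_iw_i\lambda_i^{-2p}$, that is,

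$$\alpha_k^p\|g_{k-1}\|\le u_{k-1}. \tag{3.1}$$

Next, for every $i$,

$$|1-\alpha_k\lambda_i|\le(1-\alpha_k\lambda_1)+\frac{(\alpha_k\lambda_i)^p}{p}. \tag{3.2}$$

Indeed, both terms on the right are nonnegative. The first bounds the left side if $\alpha_k\lambda_i\le1$. Otherwise the second does, by Bernoulli's inequality $t^p\ge1+p(t-1)$.

Multiply (3.2) by $\lambda_i^{-p}|g_k^{(i)}|$ and take Euclidean norms over $i$. By (2.3) and the triangle inequality,

$$u_{k+1}\le(1-\alpha_k\lambda_1)u_k+\frac{\alpha_k^p\|g_k\|}{p}.$$

Since $\|g_k\|\le\kappa\|g_{k-1}\|$ by (2.5), inequality (3.1) bounds the last term by $(\kappa/p)u_{k-1}=\delta^2u_{k-1}$. Adding $\delta u_k$ to both sides gives

$$U_{k+1}\le(1-\alpha_k\lambda_1+\delta)u_k+\delta^2u_{k-1}\le(1-\alpha_k\lambda_1+\delta)\,U_k.\qquad\square$$

**Theorem 3.2.** *Let Algorithm 1 be applied to* (1.1), *with any $x_0$, any $\alpha_0>0$ and any weights $\mu_k\in[0,1]$. Then either $x_j=x_*$ for some $j$, or $g_k\to0$ and $x_k\to x_*$ R-linearly. In the latter case, for $0<\delta<1/\kappa$ and $p=\kappa/\delta^2$,*

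$$\|g_k\|\le\kappa^{p+1}\Big(1-\frac1\kappa+\delta\Big)^{k-2}\|g_1\|\quad\text{for all }k\ge2. \tag{3.3}$$

*Proof.* Suppose that the algorithm does not stop, and put $q=1-1/\kappa+\delta<1$. Since $\alpha_k\lambda_1\ge1/\kappa$, Lemma 3.1 gives $U_k\le q^{k-2}U_2$. Moreover,

$$\|g_k\|\le\lambda_n^pU_k,\qquad U_2\le\lambda_1^{-p}(\|g_2\|+\delta\|g_1\|)\le\lambda_1^{-p}\kappa\|g_1\|,$$

where the last step uses (2.5). This proves (3.3). Finally, $\|x_k-x_*\|\le\|g_k\|/\lambda_1$. □

**Remark 3.3.** Theorem 3.2 contains Theorems 3.6 and 3.7 of [8], by the choice (2.1). It also contains Corollaries 3.9 and 3.10 there, which concern the unified form (2.2). The Q-linear convergence for $\kappa<2$ noted in [8, Remark 3.8] follows from (2.5), since $x_{k+1}-x_*=(I-\alpha_kA)(x_k-x_*)$.

**Remark 3.4.** The proof uses only $\lambda_n^{-1}\le\alpha_k\le\alpha_k^{\rm BB1}$ for $k\ge1$, so (3.3) holds for all such step sizes. The constant $\kappa^{p+1}$ does not depend on $n$ or on the interior eigenvalues. It is very large, however, and is not intended to predict iteration counts.

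## 4. Sharp convergence rate

This section is not needed for the theorem of Li and Wan. It shows that the bound $\alpha_k\ge\alpha_k^{\rm BB2}$ yields a mirror image of Lemma 3.1, and that the two lemmas together give the best possible factor.

Two ingredients come from Yang and Yuan [11, 12]. One is the change of variable $g\mapsto A^{1/2}g$. The other is a geometric mean with exponents $\kappa/(\kappa+1)$ and $1/(\kappa+1)$. They apply this mean to the two extreme eigencomponents, which do not control the whole gradient. We apply it to two quantities that do.

**Lemma 4.1.** *Let $0<\delta<1$ and $p=\kappa/\delta^2$, and define*

$$v_k=\|A^{p+1/2}g_k\|,\qquad V_k=v_k+\delta v_{k-1}.$$

*Then $V_{k+1}\le(\alpha_k\lambda_n-1+\delta)\,V_k$ for all $k\ge2$.*

*Proof.* The vectors $h_k=A^{1/2}g_k$ also satisfy (2.3), and $v_k=\|A^ph_k\|$. With $w_i=(h_{k-1}^{(i)})^2/\|h_{k-1}\|^2$, we have $\alpha_k^{-1}\le(\alpha_k^{\rm BB2})^{-1}=\sum_iw_i\lambda_i$. Jensen's inequality for $t^{2p}$ gives

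$$\alpha_k^{-p}\|h_{k-1}\|\le v_{k-1}.$$

Since $1-t\le t^{-1}-1\le t^{-p}/p$ for $0<t\le1$, the counterpart of (3.2) is

$$|1-\alpha_k\lambda_i|\le(\alpha_k\lambda_n-1)+\frac{(\alpha_k\lambda_i)^{-p}}{p}.$$

Multiply by $\lambda_i^p|h_k^{(i)}|$, take Euclidean norms and use $\|h_k\|\le\kappa\|h_{k-1}\|$. This gives

$$v_{k+1}\le(\alpha_k\lambda_n-1)v_k+\frac{\alpha_k^{-p}\|h_k\|}{p}\le(\alpha_k\lambda_n-1)v_k+\delta^2v_{k-1}.$$

Adding $\delta v_k$ and using $\alpha_k\lambda_n\ge1$ completes the proof. □

**Theorem 4.2.** *Under the assumptions of Theorem 3.2, let $c=(\kappa-1)/(\kappa+1)$, $0<\delta<1-c$ and $p=\kappa/\delta^2$. Then either $x_j=x_*$ for some $j$, or*

$$\|g_k\|\le\kappa^{p+2}(c+\delta)^{k-2}\|g_1\|\quad\text{for all }k\ge2. \tag{4.1}$$

*In the latter case, $\limsup_{k\to\infty}\|g_k\|^{1/k}\le c$.*

*Proof.* Suppose that the algorithm does not stop. Put $\theta=\kappa/(\kappa+1)$ and $W_k=U_k^\theta V_k^{1-\theta}$. For $k\ge2$, Lemmas 3.1 and 4.1 and the weighted arithmetic–geometric mean inequality give

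$$W_{k+1}\le\big[\theta(1-\alpha_k\lambda_1+\delta)+(1-\theta)(\alpha_k\lambda_n-1+\delta)\big]W_k=(c+\delta)W_k.$$

The step size cancels because $\theta\lambda_1=(1-\theta)\lambda_n$. As in the proof of Theorem 3.2,

$$W_k\ge\lambda_n^{-p\theta}\lambda_1^{(p+1/2)(1-\theta)}\|g_k\|,\qquad W_2\le\lambda_1^{-p\theta}\lambda_n^{(p+1/2)(1-\theta)}\kappa\|g_1\|.$$

These bounds give (4.1) with the constant $\kappa^{p+1+(1-\theta)/2}\le\kappa^{p+2}$. For the last assertion, take $k$th roots, let $k\to\infty$ and then let $\delta\to0$. □

For the fixed rules $\alpha_k^{\rm BB1}$ and $\alpha_k^{\rm BB2}$, the factor $c$ is due to Yang and Yuan [11]. Theorem 4.2 also allows the weight $\mu_k$ to vary arbitrarily.

**Remark 4.3.** The factor $c$ cannot be lowered for $\alpha_k^{\rm CBB}$. To see this, we adapt the example of Li and Sun [7, Proposition 2]. Let $\kappa>1$, and let $z_1,z_n$ be unit eigenvectors for $\lambda_1,\lambda_n$.

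For $0<\varphi<\pi/2$, let $a(\varphi)$ be the step size (2.1) when the previous gradient is $z_1\cos\varphi+z_n\sin\varphi$. This step size is a function of $s^Ts$, $s^Ty$ and $y^Ty$ that is homogeneous of degree zero. It therefore does not depend on the previous step size, on the length of that gradient or on the signs of its two coordinates.

The function $a$ is continuous, because the two BB step sizes differ and so $R_1+R_2>0$. Like both BB step sizes, it tends to $\lambda_1^{-1}$ as $\varphi\to0$ and to $\lambda_n^{-1}$ as $\varphi\to\pi/2$. Hence $a(\varphi)=2/(\lambda_1+\lambda_n)$ for some $\varphi$. Start from $g_0=z_1\cos\varphi+z_n\sin\varphi$ and $\alpha_0=a(\varphi)$. By induction on $k$, every step size equals $\alpha_0$ and

$$g_k=c^k\big(z_1\cos\varphi+(-1)^kz_n\sin\varphi\big).$$

Thus $\|g_k\|=c^k$ for all $k$.

## 5. Conclusions

On strictly convex quadratic functions, the global and R-linear convergence of the method of Li and Wan follows from one contraction inequality, Lemma 3.1. Its proof needs only the bounds on the Rayleigh quotient and the inequalities of Jensen and Bernoulli. The same argument with positive powers of the Hessian leads to the factor $(\kappa-1)/(\kappa+1)$ for all convex combinations of the two BB step sizes, and the composite step size attains this factor for suitable initial data.
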